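# Maskin Meets Abreu and Matsushima in One Menu: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kunimoto, Sun, and Xiong (2022) prove that a social choice function is implementable in mixed-strategy Nash equilibria by a finite mechanism if and only if it is Maskin monotonic. Their setting has complete information, finitely many states, two or more agents, lotteries, and quasilinear transfers. We give a short, self-contained proof of this theorem under the same assumptions. In our mechanism, each agent makes three type reports, and an agent who disputes his neighbor's report about him chooses from a menu of priced lotteries. This menu replaces both the challenge scheme and the dictator lotteries of earlier proofs. One transfer rule suffices, and one dichotomy handles all mixed equilibria.

## 1 Introduction

A designer wants an outcome that depends on a state which the agents know and she does not. Full implementation asks for a mechanism all of whose equilibria deliver that outcome. Maskin (1999) shows that a monotonicity condition is necessary for this, and nearly sufficient. His mechanism removes unwanted equilibria with an integer game, a device criticized by Jackson (1992).

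Chen, Kunimoto, Sun, and Xiong (2022, henceforth CKSX) dispense with that device when there are finitely many states, at least two agents, lotteries, and quasilinear transfers. By their main theorem, every Maskin-monotonic social choice function (SCF) is then implemented by a finite mechanism. Implementation is exact, covers all mixed equilibria, and adds no transfers in equilibrium.

Their proof mixes two kinds of allocations. Test allocations let an agent profit from challenging a false report, and dictator lotteries give him a strict reason to reveal his type. The same report decides whether he challenges and which lottery he receives, so its truthfulness requires a case analysis. Further arguments then make the agents agree on a state and rule out challenges.

We prove the same theorem (Theorem 1) with a simpler mechanism. It rests on three changes.

First, each agent's type is announced by one neighbor, and these announcements form the only reported profile. There are no rival profiles to reconcile.

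Second, one explicit menu serves as both test allocation and dictator lottery. Lotteries are priced at their value to the announced type, plus a small, positive, strictly convex fee. Because the fee is positive, nobody gains from disputing the truth. Because it is small, Maskin's whistle-blower still gains from disputing a lie. Because it is strictly convex, the agent's choice varies with his type and so reveals it.

Third, disagreeing with the neighbor is the same act as challenging him, and a separate report selects from the menu. Truthfulness of that report is then immediate whenever a dispute can occur, and no separate fine for disagreement is needed.

In any equilibrium, either an agent is described truthfully, or one of his equilibrium messages accepts his description for sure. In both cases the description is nonrandom and he cannot gain by disputing it. Monotonicity then gives the desired outcome.

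Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 contains the entire proof. Section 5 concludes.

## 2 Related Literature

Theorem 1 is due to CKSX, whose results we number as in their October 2021 arXiv version. We keep their central idea: an unwanted message profile triggers a lottery that makes a type report truthful, and transfers spread the truth to other reports. That idea combines the test allocations of Maskin (1999) with the dictator lotteries of Abreu and Matsushima (1992, 1994). Our transfer rule is a variant of the first of their two rules. Its form as a difference of two scores appears in their proof for infinite state spaces (their Theorem 4). That proof also has an own-type report which affects its sender only through a dictator lottery.

The only other proof we know is that of Banerjee, Chen, and Sun (2025), who treat the more demanding problem of implementation in correlated equilibria. They retain the challenge scheme, the dictator lotteries, and the mixture of the two. Section 4.3 compares the three proofs.

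Reporting on a neighbor around a circle goes back to Saijo (1988). Judging a disputed report by the choice of the agent it describes goes back to Moore and Repullo (1988). Closest to our mechanism in form is the two-stage simultaneous report mechanism of Chen, Holden, Kunimoto, Sun, and Wilkening (2023). There, a disagreement between neighbors leads to a fine and a choice among dictator lotteries, and the argument relies on rational play in the second stage. Nash equilibrium does not restrict choices that are never used, so our menu must also make the right disputes profitable.

The fee we use is negative entropy plus a constant. It is standard that such a fee produces logit choice. Huang and Kannan (2012) use this fact to make the exponential mechanism of McSherry and Talwar (2007) truthful. Our contribution is to price such a menu at the announced type, so that it also performs Maskin's test, and to derive the short equilibrium argument that this permits.

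## 3 Preliminaries

### 3.1 Environment

The model is that of CKSX. The agents are $i\in\mathcal I=\{1,\dots,I\}$, where $I\ge2$, and their indices are read modulo $I$. The set of states $\Theta$ is finite. The set of alternatives $A$ may be infinite, and $\Delta(A)$ is the set of countably supported lotteries on it.

An allocation $x=(\ell,(t_j)_{j\in\mathcal I})\in X=\Delta(A)\times\mathbb R^I$ consists of a lottery and a transfer to each agent. Allocations are averaged componentwise. For a bounded function $w:A\to\mathbb R$, both $w(\ell)$ and $w(x)$ denote the expectation $\sum_a\ell(a)w(a)$.

At state $\theta$, agent $i$ has a bounded valuation $\theta_i:A\to\mathbb R$, called his *type*, and his utility is
$$u_i(x,\theta_i)=\theta_i(x)+t_i .$$
Adding a constant to a valuation changes no preference. We therefore fix $a_0\in A$ and normalize $\theta_i(a_0)=0$ for all $i$ and $\theta$. Let $\Theta_i$ be the finite set of agent $i$'s types, and let $T=\times_i\Theta_i$. A profile in $T$ need not arise from any state.

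The agents commonly know the state. The designer does not, and her goal is an SCF $f:\Theta\to X$.

### 3.2 Mechanism and Solution

A *finite mechanism* consists of nonempty finite message sets $M_i$, an outcome function $g:M\to X$ on $M=\times_iM_i$, and transfer rules $\tau_i:M\to\mathbb R$. At state $\theta$, it defines a game in which agent $i$'s payoff is $u_i(g(m),\theta_i)+\tau_i(m)$.

**Definition 1.** A finite mechanism *implements $f$ in mixed-strategy Nash equilibria* if, at each state $\theta$,

(i) the game has a pure-strategy Nash equilibrium; and

(ii) every profile $m$ that has positive probability in some pure or mixed Nash equilibrium satisfies $g(m)=f(\theta)$ and $\tau_i(m)=0$ for all $i$.

### 3.3 Maskin Monotonicity

**Definition 2.** An SCF $f$ is *Maskin monotonic* if, whenever $f(\tilde\theta)\ne f(\theta)$, there are $i\in\mathcal I$ and $x\in X$ with
$$u_i(x,\tilde\theta_i)\le u_i(f(\tilde\theta),\tilde\theta_i)\quad\text{and}\quad u_i(x,\theta_i)>u_i(f(\tilde\theta),\theta_i).\tag{1}$$

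Two states with the same type profile induce the same game. If $f$ is Maskin monotonic, they also have the same image under $f$, since (1) cannot hold between them. For such an $f$, we may thus regard $\Theta$ as a subset of $T$.

## 4 Main Result

**Theorem 1 (CKSX).** *In the environment of Section 3.1, an SCF is implementable in mixed-strategy Nash equilibria by a finite mechanism if and only if it is Maskin monotonic.*

Section 4.1 builds the mechanism for a Maskin-monotonic SCF $f$, and Section 4.2 proves the theorem.

### 4.1 The Mechanism

#### 4.1.1 Test Alternatives

With transfers, monotonicity can be checked on finitely many alternatives. The following formulation also covers reported profiles that are not states.

**Lemma 1.** *There are a finite set $B\subseteq A$ containing $a_0$ and an extension of $f$ to $T$ with the following properties.*

*(a) Distinct types of the same agent differ somewhere on $B$.*

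*(b) For $r\in T$ and $\theta_i\in\Theta_i$, let*
$$\delta_i(r,\theta_i)=\max_{a\in B}\,(\theta_i-r_i)(a)-(\theta_i-r_i)(f(r)).$$
*If $\theta\in\Theta$ and $\delta_i(r,\theta_i)\le0$ for every $i$, then $f(r)=f(\theta)$.*

**Proof.** For each ordered pair of states $(r,\theta)$ with $f(r)\neq f(\theta)$, take $i$ and $x$ as in (1) with $\tilde\theta=r$. Subtracting the first inequality from the second cancels the transfers and leaves
$$(\theta_i-r_i)(x)>(\theta_i-r_i)(f(r)).$$
The left side is an expectation, so the inequality also holds with some alternative in place of $x$. Put one such alternative in $B$. This gives (b) for $r\in\Theta$. Add $a_0$ to $B$ and, for each pair of distinct types of an agent, an alternative at which they differ. This gives (a).

For $r\notin\Theta$, let $f(r)$ be the uniform lottery on $B$ with no transfers. Given $\theta\in\Theta$, some $i$ has $r_i\ne\theta_i$. The function $\theta_i-r_i$ vanishes at $a_0$ but not on all of $B$, so its maximum on $B$ exceeds its average. Hence $\delta_i(r,\theta_i)>0$, and (b) holds vacuously. ∎

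Note that $\delta_i(r,\theta_i)=0$ whenever $r_i=\theta_i$.

#### 4.1.2 The Menu

For each agent $i$ and profile $r\in T$, we construct a menu with one item for each type $s_i\in\Theta_i$.

**Lemma 2.** *There are allocations $y_i(r,s_i)\in X$ such that, for all $i\in\mathcal I$, $r\in T$, and $\theta_i\in\Theta_i$:*

*(a) type $\theta_i$ strictly prefers $y_i(r,\theta_i)$ to $y_i(r,s_i)$ for every $s_i\ne\theta_i$;*

*(b) if $\delta_i(r,\theta_i)>0$, he strictly prefers $y_i(r,\theta_i)$ to $f(r)$;*

*(c) if $\delta_i(r,\theta_i)\le0$, he strictly prefers $f(r)$ to every $y_i(r,s_i)$.*

**Proof.** For $\ell\in\Delta(B)$, let
$$c(\ell)=\sum_{a\in B}\bigl(1+\ell(a)\ln\ell(a)\bigr),$$
with $0\ln0=0$. The function $c$ is strictly convex, and $0<c\le|B|$ because $-1<p\ln p\le0$ on $[0,1]$. Choose $\varepsilon>0$ so that $\varepsilon|B|$ is below each of the finitely many positive values of $\delta_1,\dots,\delta_I$.

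Fix $i$ and $r$. Let $x(\ell)$ consist of the lottery $\ell$, the transfer
$$u_i(f(r),r_i)-r_i(\ell)-\varepsilon c(\ell)$$
to agent $i$, and no other transfers. Writing $w=\theta_i-r_i$, we have
$$u_i(x(\ell),\theta_i)-u_i(f(r),\theta_i)=w(\ell)-w(f(r))-\varepsilon c(\ell).\tag{2}$$
The right side is strictly concave in $\ell$. Its partial derivatives $w(a)-\varepsilon(1+\ln\ell(a))$ are all equal at the lottery
$$\ell_w(a)=\frac{e^{w(a)/\varepsilon}}{\sum_{b\in B}e^{w(b)/\varepsilon}},\qquad a\in B,$$
so $\ell_w$ is its unique maximizer on $\Delta(B)$. Define
$$y_i(r,s_i)=x(\ell_{s_i-r_i}).$$

Since $\varepsilon\ln\bigl(\ell_w(a)/\ell_w(a_0)\bigr)=w(a)$, Lemma 1(a) shows that distinct types are assigned distinct lotteries. This proves (a).

At the degenerate lottery on a maximizer of $w$ in $B$, expression (2) equals $\delta_i(r,\theta_i)-\varepsilon|B|$. Its maximum is therefore positive when $\delta_i(r,\theta_i)>0$, which proves (b).

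Finally, $c>0$ makes (2) strictly less than $\delta_i(r,\theta_i)$ for every $\ell\in\Delta(B)$, which proves (c). ∎

#### 4.1.3 Message Space

Agent $i$ sends
$$m_i=(q_i,s_i,r_{i+1})\in M_i=\Theta_i\times\Theta_i\times\Theta_{i+1}.$$
Here $r_{i+1}$ is his description of the next agent, $q_i$ is the description of himself that he accepts, and $s_i$ is his selection from the menu. The descriptions form a profile $r=(r_1,\dots,r_I)\in T$, in which $r_i$ comes from agent $i-1$. We say that agent $i$ *disputes* if $q_i\ne r_i$.

#### 4.1.4 Allocation Rule

The designer draws one agent uniformly at random. She implements his selection if he disputes, and $f(r)$ otherwise:
$$g(m)=\frac1I\sum_{i\in\mathcal I}g_i(m),\qquad g_i(m)=\begin{cases}f(r)&\text{if }q_i=r_i,\\ y_i(r,s_i)&\text{if }q_i\ne r_i.\end{cases}$$

#### 4.1.5 Transfer Rule

Choose $\eta$ larger than each of the finitely many numbers $|u_i(g(m),\theta_i)-u_i(g(m'),\theta_i)|$. The agent who describes $i$ receives
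$$\tau_{i-1}(m)=\eta\bigl(\mathbf 1\{r_i=s_i\}-\mathbf 1\{q_i=s_i\}\bigr).\tag{3}$$
The first term rewards him for predicting agent $i$'s selection. The second is outside his control, and it makes the transfer zero when agent $i$ does not dispute.

Since $I\ge2$, no agent describes himself. The mechanism therefore has two properties.

**(P1)** *The reports $q_i$ and $s_i$ affect agent $i$'s payoff only through the term $u_i(g_i(m),\theta_i)/I$.* Indeed, they appear only in $g_i$ and $\tau_{i-1}$.

**(P2)** *With all other reports fixed, agent $i-1$ strictly prefers $r_i=s_i$ to any other value of $r_i$.* Indeed, switching to $s_i$ raises his transfer by $\eta$ and lowers his utility from $g$ by less than $\eta$.

### 4.2 Proof of Theorem 1

Necessity is Maskin's argument. Suppose that a mechanism implements $f$ and that $f(\tilde\theta)\ne f(\theta)$. A pure equilibrium $m$ at $\tilde\theta$ has $g(m)=f(\tilde\theta)$ and $\tau_i(m)=0$ for all $i$, so it is not an equilibrium at $\theta$. Thus some agent $i$ has a deviation $m_i'$ that is profitable at $\theta$ but not at $\tilde\theta$. Let $x$ be $g(m_i',m_{-i})$ with $\tau_i(m_i',m_{-i})$ added to his transfer. Then (1) holds.

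For sufficiency, take the mechanism of Section 4.1 and fix the true state $\theta$.

Truth-telling, $m_i=(\theta_i,\theta_i,\theta_{i+1})$ for all $i$, is a pure equilibrium. By (P2), any deviation of agent $i$ with $r_{i+1}\neq\theta_{i+1}$ is improved by restoring $r_{i+1}=\theta_{i+1}$. So we need only consider changes in $(q_i,s_i)$. These leave $r=\theta$, and $\delta_i(\theta,\theta_i)=0$. By (P1) and Lemma 2(c), none is profitable.

Now let $\sigma$ be any mixed-strategy Nash equilibrium at $\theta$. We verify condition (ii) of Definition 1 in two steps.

#### Step 1: Truth or Acceptance

**Claim 1.** *For each agent $i$, at least one of the following holds:*

*(A) $r_i=\theta_i$ with $\sigma_{i-1}$-probability one;*

*(B) some message $(q_i,s_i,r_{i+1})$ in the support of $\sigma_i$ satisfies $r_i=q_i$ with $\sigma_{i-1}$-probability one.*

**Proof.** Suppose that (B) fails. Then every message in the support of $\sigma_i$ disputes with positive probability. If such a message had $s_i\ne\theta_i$, replacing $s_i$ by $\theta_i$ would change neither $r$ nor the event that $i$ disputes. It would strictly improve $g_i$ for him on that event, by Lemma 2(a), and leave $g_i$ unchanged otherwise. By (P1), this would be a profitable deviation. Hence $s_i=\theta_i$ with probability one, and (P2) gives (A). ∎

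In either case, $r_i$ takes a single value. So the profile $r$ is nonrandom under $\sigma$.

#### Step 2: No Dispute

**Claim 2.** *For each agent $i$, we have $\delta_i(r,\theta_i)\le0$, and $q_i=r_i$ with probability one.*

**Proof.** If $r_i=\theta_i$, then $\delta_i(r,\theta_i)=0$. If $r_i\ne\theta_i$, then (B) holds, so one of agent $i$'s best responses yields $g_i=f(r)$. Changing $(q_i,s_i)$ in that message to $(\theta_i,\theta_i)$ would yield $g_i=y_i(r,\theta_i)$. This cannot be profitable, so (P1) and Lemma 2(b) give $\delta_i(r,\theta_i)\le0$.

By (P1) and Lemma 2(c), an equilibrium message with $q_i\ne r_i$ would then be strictly improved by setting $q_i=r_i$. ∎

Claim 2 and Lemma 1(b) give $f(r)=f(\theta)$. Nobody disputes at any $m$ in the support of $\sigma$. Hence $g(m)=f(r)=f(\theta)$, and every transfer in (3) is zero. This proves Theorem 1. ∎

### 4.3 Comparison with Earlier Proofs

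| | CKSX | Banerjee, Chen, and Sun | This paper |
|---|---|---|---|
| Type reports per agent | $I+1$ | $2I$ | $3$ |
| Allocations used after a challenge | challenge scheme mixed with dictator lotteries | challenge scheme mixed with dictator lotteries | one menu |
| Cases in the allocation rule | three per pair of agents | three per pair of agents | two per agent |
| Transfer rules | two per pair | three per pair | one per agent |
| Claims in the equilibrium analysis | four | five | two |
| Result imported | lemma of Abreu and Matsushima (1992) | the same lemma | none |

Most of the saving is in the equilibrium analysis. The six subcases behind Claim 1 of CKSX disappear because $s_i$ has no influence on whether a dispute occurs. Their consistency argument (their Claims 2(b) and 3) and their second transfer rule are unnecessary because only one profile is reported. Profiles that are not states need no case of their own in the allocation rule, because Lemma 1 makes them profitable to dispute.

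## 5 Concluding Remarks

With quasilinear transfers, the gain from challenging a report depends on the difference between the true and the reported valuation. One menu can both reward that difference and measure it. This is why test allocations and dictator lotteries need not be built separately.

Our proof concerns the main theorem of CKSX. We have not revisited their extensions to correspondences, small transfers, infinite state spaces, or ordinal preferences. As in their main theorem, transfers off the equilibrium may be large. Step 1 uses the independence of the agents' strategies, so we make no claim about correlated equilibria.
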